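# The worst-case ultimate bound of proportionally tuned quadratic droop voltage controllers is a power law: the role of line losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jafarian, Sandberg and Johansson showed that a lossy network of quadratic droop controllers with time-varying angles is uniformly ultimately bounded, and left the size of the bound open. We give an explicit bound for arbitrary measurable angles and determine its worst case. Suppose that there are no shunts, the controllers share a reference $V^*$, their gains and time constants are proportional to their ratings, and every line has $R/X\le\tan\varphi$. For a node holding a fraction $1/N$ of the total rating, the supremum of the ultimate voltage over all such networks and all angle signals is exactly $V^*N^{\tan^2(\varphi/2)}$. For constant angles we also find the exact supremum, which has order $N^{\sin^2(\varphi/2)}$. Neither value decreases if the relative angles are confined to an arbitrarily small interval around zero. For identical controllers on uniform $d$-dimensional grids, we determine the worst-case ultimate voltage up to constants independent of size and line strength.

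## 1 Introduction

The quadratic droop controller [2] was designed for a decoupled power flow model, in which the relative angles vanish. Jafarian, Sandberg and Johansson [1] observed that under the full AC reactive power flow the closed loop is a time-varying Lotka-Volterra system. Their main result for lossy networks [1, Proposition 4] is uniform ultimate boundedness. Its proof requires angles with bounded rate of change and gives no value for the bound. Characterizing that value is posed as a problem in the conclusions of [1].

**Main contributions:** First, we prove an explicit bound for heterogeneous controllers with measurable angles, gains and references (Proposition 2). At every time after the initial one, the bound is independent of the initial state. It requires lower bounds on the gains, upper bounds on the products of gain and reference, and stability of the decoupled interaction matrix at the lowest gains. The last condition is also necessary (Corollary 1).

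Second, we solve the worst-case problem for shunt-free networks with proportionally tuned controllers, a common reference, and $R/X\le\tan\varphi$. For a node with rating share $1/N$,

$$\sup\ \limsup_{t\to\infty}V_i(t)=V^*N^{\tan^2(\varphi/2)},$$

where the supremum runs over networks of any size and over angle signals (Proposition 3).

Third, for $n$ identical controllers on a uniform $d$-dimensional grid with $R/X=\tan\varphi$, the worst-case ultimate voltage has order

$$V^*\min\{n,(1+\beta)^{d/2}\}^{\tan^2(\varphi/2)},$$

where $\beta$ is the ratio of line susceptance to droop gain (Proposition 4).

Fourth, we solve the proportionally tuned worst-case problem for constant angles, where the exponent drops to $\sin^2(\varphi/2)$ (Proposition 6). The worst equilibrium therefore underestimates the worst recurrent peak by a factor that is unbounded in $N$.

As in [1], the angles are external signals. Our upper bounds thus hold under any frequency controller. Our lower bounds use designed angle signals, and we do not claim that a particular frequency controller generates them.

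The closest explicit bounds known to us are those for nonautonomous Lotka-Volterra systems under diagonal dominance [3, 4]. For lossy lines and unrestricted angles, dominance fails once the lines are strong relative to the gains. Our bound has no such restriction and contains the dominance bound as a limiting case (Remark 1). The boundedness results in [5, 6] concern conventional droop, in [6] with secondary control and decoupled reactive power.

Our proofs borrow two ideas. Lemma 2 is a slight extension of the two-point inequality behind the $L^q$ sector estimate of Liskevich and Perelmuter [7]; see also [8, 9]. The grid construction discretizes a time-reversed Barenblatt solution of the porous medium equation [10]. Related self-similar singularities are known for linear parabolic equations with complex coefficients [11, 12]. To our knowledge, the resulting voltage bounds and the constructions proving their optimality are new.

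Section 2 states the model and Section 3 derives a dissipation inequality. Sections 4 and 5 treat time-varying and constant angles. Section 6 evaluates the bounds and Section 7 concludes.

**Notation.** The closed positive orthant is $\mathbb R^n_+$, and a *positive solution* is one starting in its interior. Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones.

## 2 Preliminaries and problem formulation

### 2.1 Preliminaries

A matrix is *Metzler* if it has no negative off-diagonal entry. We use three known facts about such matrices and the system $\dot x=\operatorname{diag}(x)(Ax+b)$.

**Lemma 1.**

(a) [13] If $A=A(t)$ is continuous and Metzler, then solutions in $\mathbb R^n_+$ preserve the componentwise order forward in time.

(b) [14] A constant Metzler matrix $A$ is Hurwitz if and only if $Az<0$ for some $z>0$. In that case $-A^{-1}$ is entrywise nonnegative.

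(c) [15] Let $A,b$ be constant, with $DA+A^TD$ negative definite for some positive diagonal $D$. Then exactly one $\bar x\ge0$ satisfies $A\bar x+b\le0$ and $\bar x^T(A\bar x+b)=0$, and every positive solution converges to it.

### 2.2 Problem formulation

The network is a connected undirected graph on $n$ nodes. Line $\{i,j\}$ has conductance $G_{ij}\ge0$ and susceptance $B_{ij}\le0$, so its $R/X$ ratio is $G_{ij}/|B_{ij}|$. Both parameters are zero for nonadjacent nodes. Put $B_i=B_i^{sh}+\sum_{j\ne i}B_{ij}$, where the shunt susceptance $B_i^{sh}$ may have either sign, and put $\theta_{ij}=\theta_i-\theta_j$. The closed loop of [1] is

$$\tau_i\dot V_i=-k_iV_i(V_i-V_i^*)-Q_i,\qquad Q_i=-B_iV_i^2+\sum_{j\ne i}V_iV_j(B_{ij}\cos\theta_{ij}-G_{ij}\sin\theta_{ij}),$$

with constants $\tau_i>0$. Equivalently,

$$\operatorname{diag}(\tau)\dot V=\operatorname{diag}(V)\big(\Psi(t)V+b(t)\big),\tag{1}$$

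where

$$b_i=k_iV_i^*,\qquad \Psi_{ii}=B_i-k_i,\qquad \Psi_{ij}=|B_{ij}|\cos\theta_{ij}+G_{ij}\sin\theta_{ij}\quad(i\ne j).$$

The following assumption is in force throughout.

**Assumption 1.** The signal $\theta$ is measurable, and $k,b$ are measurable and locally bounded. There are positive constants $\underline k_i,\bar b_i$ such that $k_i(t)\ge\underline k_i$ and $b_i(t)\le\bar b_i$.

Solutions are taken in the Carathéodory sense, with $V(t_0)\in\mathbb R^n_+$. Each $V_i(t)$ equals $V_i(t_0)$ times an exponential, so the orthant, its interior and its faces are invariant. Our problem is to determine how large $\limsup_{t\to\infty}V_i(t)$ can be.

## 3 Voltage dynamics as a dissipative system in $\ell^p$

Let $p\ge1$ and $q=p+1$. For $i\neq j$ define

$$c_{ij}=\max\Big\{|B_{ij}|,\ \frac{p-1}{p+1}\sqrt{G_{ij}^2+B_{ij}^2}\Big\}.$$

Let $M_p$ be the symmetric matrix with diagonal entries $\underline k_i-B_i$ and off-diagonal entries $-c_{ij}$. In particular, $-M_1$ is the decoupled interaction matrix at the gains $\underline k$.

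**Lemma 2.** For all $x,y\ge0$, all angles and $i\ne j$,

$$x^py\,\Psi_{ij}+xy^p\,\Psi_{ji}\le c_{ij}(x^q+y^q).$$

*Proof.* The case $xy=0$ is clear. Otherwise, by homogeneity, take $x=e^s$ and $y=e^{-s}$, and put $u=(p-1)s$. The left side is

$$2\big(|B_{ij}|\cos\theta_{ij}\cosh u+G_{ij}\sin\theta_{ij}\sinh u\big)\le2\sqrt{B_{ij}^2+(B_{ij}^2+G_{ij}^2)\sinh^2u}.$$

Convexity of $\sinh$ on $[0,\infty)$ gives $|\sinh u|\le\frac{p-1}{q}|\sinh qs|$. The last expression is therefore at most $2c_{ij}\cosh qs$. ∎

Now suppose that $z>0$ satisfies $m:=M_pz>0$, and set

$$H(V)=\sum_i\tau_iz_i^{1-p}V_i^p,\qquad y_i=\frac{m_iV_i}{\bar b_iz_i},\qquad \omega_i=\frac{z_i\bar b_i^{\,q}}{m_i^p},\qquad\Omega=\sum_i\omega_i,\qquad\lambda=\min_i\frac{\bar b_i}{\tau_i}.$$

**Proposition 1.** If $z>0$ and $M_pz>0$, then along (1), almost everywhere,

$$\dot H\le p\sum_i\omega_i\,y_i^p(1-y_i).\tag{2}$$

*Proof.* Put $x_i=V_i/z_i$. Assumption 1 gives

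$$\frac{\dot H}{p}\le\sum_iz_ix_i^p\big(\bar b_i-(\underline k_i-B_i)z_ix_i\big)+\sum_{i<j}z_iz_j\big(x_i^px_j\Psi_{ij}+x_ix_j^p\Psi_{ji}\big).$$

By Lemma 2, the second sum is at most $\sum_iz_ix_i^q\sum_{j\ne i}c_{ij}z_j$. Hence $\dot H/p\le\sum_iz_ix_i^p(\bar b_i-m_ix_i)$, which is (2). ∎

## 4 Analysis: The case of time-varying angles

We first turn (2) into a bound on trajectories.

**Proposition 2.** Let $p\ge1$ and $z>0$ satisfy $M_pz>0$. Then every solution of (1) exists for all $t\ge t_0$ and satisfies $H(V(t))\le\max\{H(V(t_0)),\Omega/\lambda\}$. Moreover,

$$H(V(t))\le\frac{\Omega}{\lambda}\big(1-e^{-\lambda(t-t_0)}\big)^{-p}\qquad(t>t_0).\tag{3}$$

In particular, (1) is uniformly bounded and uniformly ultimately bounded on $\mathbb R^n_+$.

*Proof.* Define $X,Y\ge0$ by $\Omega X^p=\lambda H$ and $\Omega Y^p=\sum_i\omega_iy_i^p$. Since

$$\sum_i\omega_iy_i^p=\sum_i\bar b_iz_i^{1-p}V_i^p\ge\lambda H,$$

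we have $Y\ge X$. Jensen's inequality gives $\sum_i\omega_iy_i^q\ge\Omega Y^q$, so (2) yields $\dot H\le p\Omega Y^p(1-Y)$. The function $Y^p(1-Y)$ decreases on $[1,\infty)$. Consequently,

$$\dot X\le\lambda X(1-X)\quad\text{whenever }X\ge1.$$

Thus $X$ cannot increase while it exceeds $1$. This proves the first bound and global existence.

If $X(t)\le1$, then (3) holds. Otherwise $X>1$ on all of $[t_0,t]$, and there $\frac{d}{dt}(1-1/X)\le-\lambda(1-1/X)$. Hence $1-1/X(t)\le e^{-\lambda(t-t_0)}$, which is (3). ∎

The line losses determine how large $p$ can be without any extra condition on the gains.

**Assumption 2.** For some $\varphi\in(0,\pi/2)$, every line satisfies $G_{ij}\le|B_{ij}|\tan\varphi$.

**Corollary 1.** Let $p=\cot^2(\varphi/2)$ under Assumption 2, or let $p=1$ for arbitrary lines. Suppose $M_1$ is positive definite, as is the case when $\underline k_i>B_i^{sh}$ for all $i$. Then, with $z=M_1^{-1}\bar b$,

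$$V_i(t)\le\frac{z_i}{1-e^{-\lambda(t-t_0)}}\left(\frac{\bar b^Tz}{\lambda\tau_iz_i}\right)^{1/p}\qquad(t>t_0).\tag{4}$$

If $M_1$ is not positive definite, some signals allowed by Assumption 1 make every positive solution unbounded.

*Proof.* For $p=\cot^2(\varphi/2)$ we have $\frac{p-1}{p+1}=\cos\varphi$. Assumption 2 then gives $c_{ij}=|B_{ij}|$, so $M_p=M_1$. Lemma 1(b) gives $z>0$. Since $(M_1\mathbf 1)_i=\underline k_i-B_i^{sh}$, it also gives the stated sufficient condition. Now $m=\bar b$ and $\Omega=\bar b^Tz$, and (4) follows from (3).

For the converse, the Perron-Frobenius theorem provides a nonzero eigenvector $w\ge0$ for the least eigenvalue $\kappa\le0$ of $M_1$. Take $\theta=0$, $k=\underline k$ and $b=\bar b$. Then

$$\frac{d}{dt}\sum_iw_i\tau_i\ln V_i=w^T\bar b-\kappa w^TV\ge w^T\bar b>0,$$

so $V$ is unbounded on its maximal interval of existence. ∎

**Remark 1.** Let $M_\infty=\lim_{p\to\infty}M_p$. The condition $M_\infty z\ge\bar b$ with $z>0$ is a diagonal dominance condition of the type used in [3, 4], imposed for all angles. Under it, $M_pz\ge\bar b$ for every $p$, and letting $p\to\infty$ in (3) gives $\limsup V_i\le z_i$.

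**Remark 2.** The uniform lower bound on the gains is not listed in [1, Assumption 1], but it cannot simply be dropped. Take no shunts, $\theta=0$, $\tau_i=1$, $k_i=1/(1+t)$ and $V_i^*=1+t$ for $t\ge0$. Equal positive initial voltages then follow $\dot V=V(1-V/(1+t))$ and are unbounded.

We next show that (4) is optimal, including its constant, in the following class.

**Assumption 3 (proportional tuning).** There are no shunts. For positive constants $r_i$ (the ratings), $\tau^\circ$, $k^\circ$ and $V^*$, we have $\tau_i=r_i\tau^\circ$, $k_i=r_ik^\circ$ and $V_i^*=V^*$.

Write $N_i=\sum_jr_j/r_i$, so that $N_i=n$ for identical controllers. From here on, except in Proposition 5, we fix

$$p=\cot^2\frac\varphi2>1,\qquad q=p+1=\frac1{\sin^2(\varphi/2)},\qquad\sigma=\frac{p+1}{p-1},\qquad\mu=\sqrt p\tan\varphi.$$

Since $\tan\varphi=2\sqrt p/(p-1)$,

$$\mu=\sigma+1,\qquad\mu+p=p\sigma,\qquad2\mu+p-1=q\sigma.\tag{5}$$

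All our extremal networks have $G_{jl}=|B_{jl}|\tan\varphi$. Measure voltage in units of $V^*$ and time in units of $\tau^\circ/(k^\circ V^*)$. With $\beta_{jl}=|B_{jl}|/k^\circ$ and $a(\vartheta)=\cos\vartheta+\tan\varphi\sin\vartheta$, system (1) becomes

$$r_j\dot V_j=F_j(V,\theta):=V_j\Big[r_j(1-V_j)+\sum_{l\ne j}\beta_{jl}\big(a(\theta_{jl})V_l-V_j\big)\Big].\tag{6}$$

Call $\theta$ *$\gamma$-small* if $|\theta_{jl}|\le\gamma$ on every line at all times. In proving lower bounds we may decrease $\gamma$, so we take $\gamma<\pi/2-\varphi$. Then $a(\theta_{jl})>0$ on every line, which is the cooperative regime of [1, Proposition 5].

The next lemma converts a subsolution on a finite interval into recurrent peaks.

**Lemma 3.** Let $\theta$ be continuous and $\gamma$-small on $[0,T]$. Let $W\in C^1([0,T];\mathbb R^n)$ satisfy $W(0)<\mathbf 1$ and

$$r_j\dot W_j<F_j(W,\theta)\quad\text{whenever }W_j>0.\tag{7}$$

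Then there is a smooth, periodic, $\gamma$-small signal under which every positive solution of (6) satisfies $\limsup_{t\to\infty}V_j(t)\ge W_j(T)$ for all $j$.

*Proof.* Choose $\xi\in(0,1)$ with $W(0)<\xi\mathbf 1$, and let $V^0$ be the solution starting at $\xi\mathbf 1$. Suppose $V^0>W$ fails for the first time at some instant, in component $j$. At that instant $W_j=V_j^0>0$, $V^0\ge W$ and $\dot V^0_j\le\dot W_j$. Cooperativity gives $F_j(V^0,\theta)\ge F_j(W,\theta)>r_j\dot W_j$, a contradiction. Hence $V^0(T)>W(T)$.

Multiply $\theta$ by a cutoff with values in $[0,1]$ and mollify. This gives smooth $\gamma$-small signals supported in $(0,T)$ and arbitrarily close to $\theta$ in $L^1$. By Gronwall's inequality, $V^0(T)>W(T)$ persists for one of them, which we call the pulse.

Under any $\gamma$-small signal, $\dot V_j\ge V_j(1-CV_j)$ with $C=1+\max_j\sum_l\beta_{jl}/r_j$. So every positive solution eventually stays above $\mathbf 1/(2C)$. Under $\theta=0$, the solution from $\mathbf 1/(2C)$ is logistic and exceeds $\xi\mathbf 1$ at some time $T_0>0$.

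Now alternate an interval of length $T_0$ on which $\theta=0$ with the pulse. By Lemma 1(a), every sufficiently late pulse starts above $\xi\mathbf 1$ and ends above $W(T)$. ∎

The extremal angles are essentially $\theta_j=\sqrt p\ln W_j$. With this choice, a line between nearly equal voltages moves the quantity $r_jW_j^p$ toward the higher voltage, almost without loss.

**Lemma 4.** There is a function $E$, depending only on $\varphi$, with $E(h)=1+O(h^2)$ as $h\to0$, such that for $x,y>0$ and $h=\ln(x/y)$,

$$x^p\big(a(\sqrt p\,h)y-x\big)=\frac\sigma q(x^q-y^q)E(h).$$

*Proof.* Divide both sides by $x^q$. By (5),

$$e^{-h}a(\sqrt p\,h)-1=(\mu-1)h-\tfrac12(2\mu+p-1)h^2+O(h^3)=\sigma h-\tfrac12q\sigma h^2+O(h^3).$$

The function $\frac\sigma q(1-e^{-qh})$ has the same expansion. Let $E$ be the quotient of the two, with $E(0)=1$. ∎

We can now prove the main result.

**Proposition 3 (exact worst case).**

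(i) Under Assumptions 2 and 3, for every measurable $\theta$ and every solution,

$$\limsup_{t\to\infty}V_i(t)\le V^*N_i^{\tan^2(\varphi/2)}.$$

(ii) Let $\varphi\in(0,\pi/2)$, $N>1$, $\gamma>0$ and $v<N^{\tan^2(\varphi/2)}$. There exist a path network satisfying Assumptions 2 and 3, a node $i$ with $N_i=N$, and a smooth periodic $\gamma$-small signal, such that every positive solution has $\limsup_{t\to\infty}V_i(t)\ge vV^*$.

*Proof.* (i) In (4) we have $z=V^*\mathbf 1$ and $\lambda=k^\circ V^*/\tau^\circ$. The expression in parentheses is then $N_i$.

(ii) Take the path $0,1,\dots,\ell$, with $\beta_{j,j+1}=\beta$ on every line and ratings

$$r_0=1,\qquad r_j=\frac{\epsilon}{\ell-1}\quad(0<j<\ell),\qquad r_\ell=N-1-\epsilon.$$

Then $N_0=N$. We will choose $\delta\in(0,1/3)$, $\ell$, $\epsilon$ and $\beta$, in this order.

*The end voltages.* Primes denote derivatives with respect to $s=\beta t$. Starting from $u(0)=1-\delta$ and $w(0)=1-2\delta$, solve

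$$(u^p)'=p(1-3\delta)J,\qquad(N-1)(w^p)'=-p(1+3\delta)J,\qquad J=\frac{\sigma}{q\ell}(u^q-w^q).$$

The function $J$ is positive and increasing, and $u^p+\frac{1-3\delta}{1+3\delta}(N-1)w^p$ is conserved. Hence $w$ reaches $\delta$ at a finite value $s=S$, we have $u^p\le N$ on $[0,S]$, and

$$u(S)^p=(1-\delta)^p+\frac{1-3\delta}{1+3\delta}(N-1)\big((1-2\delta)^p-\delta^p\big).$$

This value is independent of $\ell$ and tends to $N$ as $\delta\to0$. Fix $\delta$ so that $u(S)>v$.

*The profile.* Define $W_j>0$ and $\theta_j$ by

$$W_j^q=u^q-(u^q-w^q)\Big((1-\delta)\frac j\ell+\delta\frac{j^2}{\ell^2}\Big),\qquad\theta_j=\sqrt p\ln W_j.$$

Then $W_0=u$, $W_\ell=w$ and $W(0)<\mathbf 1$. For $0\le j<\ell$,

$$\frac\sigma q(W_j^q-W_{j+1}^q)=Jg_j,\qquad g_j=1-\delta+\frac{\delta(2j+1)}{\ell}.$$

Since $\delta\le W_j\le N^{1/p}$, the numbers $h_j=\ln(W_j/W_{j+1})$ are $O(1/\ell)$, uniformly in $j$ and $s$.

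Multiply (7) by $W_j^{p-1}/\beta$ and apply Lemma 4. The inequality to be checked becomes

$$\frac{r_j}{p}(W_j^p)'<\frac{r_j}{\beta}W_j^p(1-W_j)+I_j,\qquad I_j=J\big(g_jE(h_j)-g_{j-1}E(-h_{j-1})\big),\tag{8}$$

where the terms containing $g_{-1}$ and $g_\ell$ are absent.

*The remaining parameters.* We have $g_j-g_{j-1}=2\delta/\ell$ and $E(\pm h_j)=1+O(\ell^{-2})$. So we can fix $\ell$ large enough that $\theta$ is $\gamma$-small and

$$I_0\ge(1-2\delta)J,\qquad I_j\ge\frac{\delta J}{\ell}\quad(0<j<\ell),\qquad I_\ell\ge-(1+2\delta)J.$$

As functions of $s$, neither $W$ nor $I$ depends on $\epsilon$ or $\beta$. The left side of (8) equals $(1-3\delta)J$ at node $0$, is $O(\epsilon)$ at interior nodes, and equals $-(1+3\delta)Jr_\ell/(N-1)$ at node $\ell$. For small $\epsilon$, it is therefore strictly below $I_j$ on $[0,S]$ for every $j$. By compactness, (8) then holds for large $\beta$. Lemma 3 with $T=S/\beta$ gives $\limsup V_0\ge u(S)>v$. ∎

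The networks in (ii) use many nodes of small rating. The same exponent occurs with identical controllers and identical lines, where we can also find the dependence on line strength.

**Proposition 4 (uniform grids).** Consider the nearest-neighbor grid $\{1,\dots,L\}^d$, with $n=L^d$. Let Assumption 3 hold with $r_j=1$, and let every line have $|B_{jl}|=\beta k^\circ>0$ and $G_{jl}=|B_{jl}|\tan\varphi$, where $\varphi\in(0,\pi/2)$. Put $n_*=\min\{n,(1+\beta)^{d/2}\}$.

(i) For every measurable $\theta$ and every solution,

$$\limsup_{t\to\infty}\max_jV_j(t)\le C(d,\varphi)\,V^*n_*^{\tan^2(\varphi/2)}.$$

(ii) For every $\gamma>0$ there is a smooth periodic $\gamma$-small signal under which every positive solution satisfies

$$\limsup_{t\to\infty}\max_jV_j(t)\ge c(d,\varphi,\gamma)\,V^*n_*^{\tan^2(\varphi/2)},\qquad c(d,\varphi,\gamma)>0.$$

*Proof.* We work with (6), denote nodes by $x,y$, and write $y\sim x$ for neighbors.

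(i) Proposition 3 gives the bound $n^{1/p}$. For the other bound, fix a node $o$ and set

$$z_x=\prod_{l=1}^d\cosh\big(\epsilon(x_l-o_l)\big),\qquad\cosh\epsilon=1+\frac1{4d\beta},\quad\epsilon>0.$$

In $\mathbb Z^d$ we have $\beta\sum_{y\sim x}(z_y-z_x)=z_x/2$. A neighbor $y$ outside the grid has $z_y\ge z_x$, so omitting it decreases this sum. Hence $m_x=(M_pz)_x\ge z_x/2$ and $\omega_x\le2^pz_x^{1-p}$. Since $\lambda=z_o=1$, (3) gives

$$\limsup V_o^p\le2^p\Big(1+\frac1\epsilon\int_{\mathbb R}(\cosh s)^{1-p}\,ds\Big)^d\le C(d,\varphi)(1+\beta)^{d/2}.$$

(ii) Let $K\ge6$ be a large constant depending only on $\varphi$ and $\gamma$, and put $R_0=\min\{L/4,\sqrt\beta\}$. If $R_0\le K$, then $n_*$ is bounded in terms of $d$ and $K$. In that case $\theta=0$ suffices, since positive solutions tend to $\mathbf 1$ by Lemma 1(c).

Assume $R_0>K$. Translate a central node to the origin, so that every node with Euclidean norm $|x|<R_0$ has $2d$ neighbors. For functions $\alpha(t)>0$ and $R(t)\in[K,R_0]$ chosen below, set

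$$W_x=\alpha(R^2-|x|^2),\qquad\theta_x=\sqrt p\,\ln\max\{R^2+KR-|x|^2,\ KR/2\}.$$

*The angles are small.* If $y\sim x$ and $\theta_{xy}\ne0$, one endpoint has squared norm at most $R^2+KR/2\le\frac32R^2$. Then $\big||x|^2-|y|^2\big|\le4R$, so $|\theta_{xy}|\le8\sqrt p/K\le\gamma$ for large $K$.

*Estimate for one line.* Fix $x$ with $W_x>0$ and a neighbor $y$. Put

$$U=W_x+K\alpha R,\qquad s=W_x/U,\qquad\eta=1-s,\qquad\delta_y=W_y-W_x,\qquad h=\delta_y/U.$$

Since $|\delta_y|\le3\alpha R$, we have $|h|\le3\eta/K\le1/2$. At both $x$ and $y$, the maximum defining $\theta$ is attained by its first entry. Thus $\theta_{xy}=-\sqrt p\ln(1+h)$, and

$$a(\theta_{xy})=1-\mu h+\tfrac12(\mu-p)h^2+O(|h|^3).$$

Using $W_x=sU$ and $W_y=(s+h)U$, we obtain

$$W_x\big(a(\theta_{xy})W_y-W_x\big)=(1-\mu s)W_x\delta_y+\big(\tfrac12g(s)+O(|h|)\big)\delta_y^2,$$

where $g(s)=(\mu-p)s^2-2\mu s$ and the implied constants depend only on $\varphi$. By (5),

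$$g(s)+p\sigma=\eta\big(\mu\eta+p(1+s)\big)\ge p\eta.$$

For large $K$, this surplus absorbs the error $O(|h|)=O(\eta/K)$. Therefore

$$W_x\big(a(\theta_{xy})W_y-W_x\big)\ge(\mu\eta-\sigma)W_x\delta_y-\tfrac12p\sigma\delta_y^2.$$

*Summation over neighbors.* We have

$$\sum_{y\sim x}\delta_y=-2d\alpha,\qquad\sum_{y\sim x}\delta_y^2=\alpha^2(8|x|^2+2d).$$

Also $\eta W_x\le K\alpha R$, $\alpha|x|^2=\alpha R^2-W_x$ and $W_x(1-W_x)\ge-\alpha R^2W_x$. Together these give

$$F_x(W,\theta)\ge\alpha\big(2\sigma(d+2p)\beta-R^2\big)W_x-\beta\alpha^2\big(4p\sigma R^2+2d\mu KR+dp\sigma\big).$$

Because $\mu<p\sigma$, the last parenthesis is strictly less than $4p\sigma R(R+dK)$. On the other hand, $\dot W_x=(\dot\alpha/\alpha)W_x+2\alpha R\dot R$. So (7) holds if

$$\dot\alpha=\alpha^2\big(2\sigma(d+2p)\beta-R^2\big),\qquad\dot R=-2p\sigma\beta\alpha(R+dK).$$

*The height reached.* Start at $R(0)=R_0$ and $\alpha(0)=1/(2R_0^2)$, so that $W(0)<\mathbf 1$. While $R\ge K$, the function $\alpha$ increases because $R^2\le\beta$, and $d\ln\alpha/dR$ is bounded. Hence $R$ reaches $K$ at a finite time $T$, and

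$$\ln\frac{\alpha(T)}{\alpha(0)}=\int_K^{R_0}\frac{2\sigma(d+2p)\beta-R^2}{2p\sigma\beta(R+dK)}\,dR\ge\Big(2+\frac dp\Big)\ln\frac{R_0}{(d+1)K}-1.$$

It follows that $W_0(T)=\alpha(T)K^2\ge c(d,\varphi,\gamma)R_0^{d/p}$. Finally, $\beta\ge1$ in the present case, so $R_0^d\ge4^{-d}n_*$. Lemma 3 completes the proof. ∎

**Remark 3.** Take $d=1$ and $\beta=n^2$, and combine Propositions 3(i) and 4(ii). Over networks of exactly $n$ identical controllers satisfying Assumptions 2 and 3, the worst-case ultimate voltage lies between $cV^*n^{\tan^2(\varphi/2)}$ and $V^*n^{\tan^2(\varphi/2)}$.

## 5 Analysis: The case of constant angles

Peaks are governed by the power $p$. Time averages and equilibria are governed by the larger power $q=p+1$.

**Proposition 5.** Let $p\ge1$ and $z>0$ satisfy $M_pz>0$. In the notation of Section 3, every solution of (1) satisfies

$$\limsup_{T\to\infty}\frac1T\int_{t_0}^{t_0+T}\sum_i\omega_iy_i^q\,dt\le\Omega.$$

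If $\theta$, $k$ and $b$ are constant, every solution converges to an equilibrium $\bar V\in\mathbb R^n_+$, at which

$$\sum_i\omega_iy_i^p(1-y_i)\ge0.\tag{9}$$

*Proof.* Young's inequality gives

$$y^p(1-y)\le(1-y^q)/q\qquad(y\ge0).\tag{10}$$

Insert this in (2), integrate, and use $H\ge0$ to obtain the first claim.

For the second, $M_1z\ge M_pz>0$, so $M_1$ is positive definite by Lemma 1(b). The conductance terms of $\Psi$ are skew-symmetric. Hence $\xi^T\Psi\xi\le-\hat\xi^TM_1\hat\xi<0$ for $\xi\ne0$, where $\hat\xi_i=|\xi_i|$. Apply Lemma 1(c), with $D=\operatorname{diag}(\tau)$, to the subsystem of initially nonzero voltages. This gives convergence to an equilibrium. There $\dot H=0$, so (2) gives (9). ∎

We return to $p=\cot^2(\varphi/2)$. For $N\ge1$, let $\nu(N)$ be the unique root in $[1,\infty)$ of

$$\nu^p(\nu-1)=(N-1)\frac{p^p}{q^q}.$$

By (10) and $p^p/q^q\le1/q$, we have $\nu(N)\le N^{1/q}=N^{\sin^2(\varphi/2)}$. Moreover, $\nu(N)\sim q^{-1}p^{p/q}N^{1/q}$ as $N\to\infty$.

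**Proposition 6 (exact worst case for constant angles).** Let $\varphi\in(0,\pi/2)$ and $\gamma>0$.

(i) Under Assumptions 2 and 3, with constant angles, every solution satisfies $\lim_{t\to\infty}V_i(t)\le V^*\nu(N_i)$.

(ii) For $N>1$ and $v<\nu(N)$, there is a path network satisfying these assumptions, with $N_1=N$ and constant $\gamma$-small angles, on which every positive solution has $\lim V_1(t)\ge vV^*$.

(iii) For every $n\ge2$, there is a path of $n$ identical controllers satisfying these assumptions, with constant $\gamma$-small angles, on which every positive solution has $\lim V_1(t)\ge c(\varphi,\gamma)V^*n^{\sin^2(\varphi/2)}$, where $c(\varphi,\gamma)>0$.

*Proof.* We normalize $V^*=k^\circ=1$.

(i) With $z=\mathbf 1$, inequality (9) reads $\sum_jr_j\bar V_j^p(1-\bar V_j)\ge0$. The maximum of $y^p(1-y)$ on $[0,\infty)$ is $p^p/q^q$, attained at $y=p/q$. Hence $\bar V_i^p(\bar V_i-1)\le(N_i-1)p^p/q^q$.

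*A construction for (ii) and (iii).* On the path $1,\dots,n$, take $W_1>\dots>W_n>0$ with $W_n<1$. Set $\theta_j=\sqrt p\ln W_j$ and $h_j=\ln(W_j/W_{j+1})$. Suppose that $\sqrt p\,h_j\le\gamma$ and $E(\pm h_j)>0$ for all $j<n$, and define

$$\Pi_j=\prod_{l<j}\frac{E(-h_l)}{E(h_l)},\qquad S_j=\frac{r_jW_j^p(1-W_j)}{\Pi_j},\qquad T_j=\sum_{l>j}S_l.$$

We claim that if $T_0>0$, the lines can be chosen so that every positive solution converges to some $\bar V\ge W$.

The negative $S_j$ form an initial segment of the sequence, and $S_n>0$. So $T_0>0$ implies $T_j>0$ for all $j<n$. Define $\beta_{j,j+1}>0$ by

$$\beta_{j,j+1}\frac\sigma q(W_j^q-W_{j+1}^q)E(h_j)=\Pi_jT_j.$$

By Lemma 4, this line contributes $\Pi_jT_j$ to $W_j^{p-1}F_j(W,\theta)$ and $-\Pi_{j+1}T_j$ to $W_{j+1}^{p-1}F_{j+1}(W,\theta)$. Therefore

$$W_1^{p-1}F_1=T_0>0,\qquad W_j^{p-1}F_j=\Pi_j(S_j+T_j-T_{j-1})=0\quad(j\ge2).$$

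Thus $\Psi W+b\ge0$. The matrix $\Psi$ is Metzler, and it is Hurwitz by the proof of Proposition 5. Lemma 1(b) gives $\bar V:=-\Psi^{-1}b\ge W$, and Lemma 1(c) proves the claim.

(ii) We may assume $v>1$. Let $W_j$ be the geometric sequence from $W_1=v$ to $W_n=p/q$. Take $r_1=1$ and $r_n=N-1-1/n$, and split the rating $1/n$ equally among the other nodes. As $n\to\infty$, we have $h_j=O(1/n)$ and $\Pi_j=1+O(1/n)$, uniformly in $j$. Hence

$$T_0\to v^p(1-v)+(N-1)\frac{p^p}{q^q}>0,$$

and the claim applies for large $n$.

(iii) Take $r_j=1$ and

$$W_j=\frac14+\frac{n^{1/q}}{16(j+K)}.$$

Then $h_j\le1/(j+K)$. For a large $K=K(\varphi,\gamma)\ge1$, the smallness conditions hold and $\Pi_j\in[1/2,2]$ for all $j$ and $n$.

For $j\ge n/2$ we have $W_j\in[1/4,1/2]$, so these indices contribute at least $n4^{-q}/2$ to $T_0$. If $S_j<0$, then $W_j>1$, which implies $W_j\le n^{1/q}/(8(j+K))$. The negative terms therefore have total magnitude at most

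$$2n8^{-q}\sum_{j\ge1}(j+K)^{-q}<2n8^{-q}\le n4^{-q}/2,$$

since $q\ge2$. Hence $T_0>0$, and $\bar V_1\ge n^{1/q}/(16(K+1))$. ∎

## 6 Numerical examples

The values in this section are evaluations of the formulas above. The last two columns give the exact worst-case ratio $\limsup V_i/V^*$ from Proposition 3, rounded.

| Largest $R/X$ | Exponent, varying angles | Exponent, constant angles | $N=5$ | $N=1000$ |
|---|---|---|---|---|
| 0.5 | 0.0557 | 0.0528 | 1.09 | 1.47 |
| 1 | 0.1716 | 0.1464 | 1.32 | 3.27 |
| 2 | 0.3820 | 0.2764 | 1.85 | 14.0 |

The five-node network of [1, Section 6] has no shunts and $R/X=1/2$, so $p=9+4\sqrt5$. Take equal time constants and a common constant gain $k$. For $V^*=2$, Corollary 1 gives $\limsup V_i<2.19$ for every angle signal and every $k>0$. For the oscillating references used there, which do not exceed $2.2$, it gives $\limsup V_i<2.41$.

At the gain $k=5$ used in [1], the dominance test of Remark 1 also applies and gives a slightly smaller bound. That test fails for $k\le0.29$, because then

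$$\mathbf 1^TM_\infty\mathbf 1=5k-12.4\,(\sqrt5/2-1)<0.$$

## 7 Conclusions

We have replaced the qualitative boundedness result of [1] by an explicit bound that holds for measurable angles and is uniform in the initial state. For shunt-free, proportionally tuned networks with a common reference and $R/X\le\tan\varphi$, the worst-case ultimate voltage is exactly $V^*N^{\tan^2(\varphi/2)}$. Under constant angles it is exactly $V^*\nu(N)$. Restricting the network to the cooperative regime lowers neither value.

These values are suprema over networks, and a given network may have a much smaller ultimate bound. For uniform grids we have found that bound up to constants. It remains open to do the same for general graphs, and to determine how much a specified frequency controller reduces the peaks.
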